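# Finite-Time Thompson Sampling for Rank-One Matrix-Factorization Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) is a natural way to explore in recommender systems built on matrix factorization. Kawale et al. showed that, on a rank-one matrix with $N$ users and $M$ items, it makes $O(M\log T)+B$ suboptimal recommendations. However, their theorem needs factors on a finite grid, needs exact posterior samples, and leaves $B$ unspecified. We address all three restrictions, with bounds that hold at every horizon. On the grid we prove $B=O((N+M)(M+\log N))$ and show that $\Omega(M(N+M))$ is necessary in the worst case. With continuous priors we prove $B\le (N+M)^{1+o(1)}$, with the exact coefficient of $\log T$. Finally, a particle sampler with a pooled start and one Gibbs sweep per round attains this coefficient with $B=O(M\log(N+M))$, for any number of particles. It also obeys a bound in which $N$ does not appear.

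## 1 Introduction

An online recommender has to learn user and item factors from the ratings that its own recommendations produce. Kawale et al. [1] proposed *particle Thompson sampling* (PTS) for this task and analyzed an idealized version of it. In their analysis the matrix has rank one, the factors lie on a grid of spacing $d$, and the posterior is sampled exactly. Using a theorem of Gopalan et al. [2], they bound the number of *mistakes* (suboptimal recommendations), with high probability and for large $T$, by

$$2M\,\frac{1+\epsilon}{1-\epsilon}\,\frac{\sigma^2}{d^4}\log T+B. \tag{1}$$

They ask for bounds with little or no dependence on the number of users, and they leave continuous factors open.

Although $N$ is absent from the first term of (1), the constant $B$ depends on a parameter space with $d^{-(N+M)}$ points. In this paper we determine how large $B$ is and show how to reduce it. Let $\Delta_j$ be the gap of item $j$, let $m_2$ be the mean squared factor of an arriving user, and put $\kappa_j=2\sigma^2/(m_2\Delta_j^2)$. We replace the first term of (1) by the smaller quantity $(1+\epsilon)\sum_j\kappa_j\log T$, with the following additive terms.

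| Sampler | Factors | Additive term $B$ | Result |
|---|---|---|---|
| exact | grid | $O((N+M)(M+\log N))$ | Theorem 1 |
| exact | grid | $\Omega(M(N+M))$ in the worst case | Theorem 3 |
| exact | continuous | at most $(N+M)^{1+o(1)}$ | Theorem 1 |
| particles, one sweep, pooled start | continuous | $O(M\log(N+M))$ | Theorem 2 |

Thus the constant in (1) can be as large as the number of matrix entries, and continuous priors avoid this cost. As in [1], the matrix has rank one and positive factors.

## 2 Rank-One Probabilistic Matrix Factorization

Let $M\ge2$, $S=N+M$ and $d\in(0,1/2]$. The true factors $u^*\in[d,1]^N$ and $v^*\in[d,1]^M$ are fixed and unknown. In round $s$, user $i_s$ gives item $j_s$ the rating

$$r_s=u^*_{i_s}v^*_{j_s}+\xi_s,\qquad \xi_s\sim\mathcal N(0,\sigma^2)\text{ i.i.d.}$$

The learner uses a prior $\pi=\mu^{\otimes N}\otimes\nu^{\otimes M}$, where $\mu$ and $\nu$ have supports $\mathcal U$ and $\mathcal V$. We consider two models, each with a constant $b>0$.

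* **Grid model.** $\mathcal U=\mathcal V=\{d,2d,\dots,1\}$, every point has mass at least $b$, and the true factors lie on the grid. This is the parameter space of [1].
* **Continuous model.** $\mathcal U=[d^2,1/d]$, $\mathcal V=[d^3,2/d^2]$, and both priors have density at least $b$. The Gaussian priors of [3], truncated to these intervals, are an example.

Ratings do not distinguish $(u^*,v^*)$ from $(cu^*,v^*/c)$. Let $\mathcal C$ be the set of ratios of grid points in the grid model, and $[d^2,d^{-2}]$ in the continuous model. We call its elements *scales*. In the continuous model, $v_j^*/c\in\mathcal V$ for every scale $c$.

Let $\ell_t(u,v)$ be the log-likelihood ratio of $(u,v)$ to the truth after $t$ ratings. The posterior is $\Pi_t\propto e^{\ell_t}\pi$. Given $u$, the item factors are independent, and $v_j$ has law proportional to $e^{f_j(z)}\nu(dz)$, where

$$f_j(z)=\frac1{\sigma^2}\sum_{s\le t:\,j_s=j}\Big(r_su_{i_s}z-\tfrac12u_{i_s}^2z^2\Big).$$

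For an item that has been rated, put $a_j=\sum u_{i_s}^2$ and $\hat v_j=a_j^{-1}\sum r_su_{i_s}$, summing over its ratings. For $\tau\in(0,1]$, the $\tau$-neighborhood of the point of $\mathcal V$ nearest to $\hat v_j$ has prior mass at least $b\tau$. Comparing with this neighborhood gives $|v_j-\hat v_j|\le \operatorname{dist}(\hat v_j,\mathcal V)+2\tau$, except with conditional probability $(b\tau)^{-1}e^{-a_j\tau^2/\sigma^2}$. Outside this exceptional event,

$$|v_j-y|\le 2|\hat v_j-y|+\operatorname{dist}(y,\mathcal V)+2\tau\qquad\text{for all }y\in\mathbb R. \tag{2}$$

The same statements hold for the user factors given $v$, with $a_i$ and $\hat u_i$ defined symmetrically.

## 3 The Recommendation Bandit

Users arrive independently from an arbitrary unknown distribution $p$. Item 1 is the unique best item. For $j\ne1$ write

$$\Delta_j=v_1^*-v_j^*,\qquad m_1=\sum_ip_iu_i^*,\qquad m_2=\sum_ip_i(u_i^*)^2,\qquad \kappa_j=\frac{2\sigma^2}{m_2\Delta_j^2},$$

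and let $\Delta=\min_{j\neq1}\Delta_j$. Let $n_j=n_j(t)$ count the recommendations of $j$ in the first $t$ rounds, and let $n(J)=\sum_{j\in J}n_j$.

After $t$ ratings, TS samples $(u,v)\sim\Pi_t$. We call this *draw $t$*. User factors are positive, so TS then recommends an item with the largest $v_j$. Ties are broken uniformly at random.

### 3.1 Particle Thompson Sampling with One Sweep

Algorithm 1 replaces the joint posterior sample by one-dimensional conditional samples.

> **Algorithm 1** (continuous model; parameter $t_1\ge0$). For $t=0,1,2,\dots$:
>
> 1. If $t<t_1$, pool the users by setting $u=(1,\dots,1)$.
> 2. Otherwise, take the item vector of a particle, clip its entries to $[d,1]$ to obtain $\bar v$, and sample $u\sim\Pi_t(\cdot\mid\bar v)$.
> 3. Sample $v\sim\Pi_t(\cdot\mid u)$ and recommend $\arg\max_jv_j$.
> 4. Observe the rating and update the particles.

The particle may be any randomized function of the past. It can come from the filter of [1], or it can simply be the previous $v$. With counts and rating sums cached for each user–item pair, steps 2 and 3 take $O(S+\min\{t,NM\})$ arithmetic operations and $S$ scalar samples.

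Neither TS nor Algorithm 1 uses the identity of the arriving user. We may therefore regard $(i_s,\xi_s)$ as drawn after $j_s$. Let $\mathcal H_s$ denote everything that precedes $(i_s,\xi_s)$, including $j_s$.

## 4 Analysis

There are two obstacles to a finite-time bound. The prior mass near the truth is exponentially small in $S$, so we cannot wait for TS to sample the truth. Also, a small average error in $u$ is not enough, because the errors could fall on the few users who have rated the best item. We show that, outside a *fixed* set of users of small total probability, the sampled $u$ is entrywise close to a multiple of $u^*$. The items can then be treated one at a time.

Constants denoted by $C$ depend only on $d,b,\sigma$. Constants denoted by $C_\star$ may also depend on $\Delta,\epsilon,\delta$. Both may change from line to line, and **neither depends on $N$, $M$, $T$ or $p$**.

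### 4.1 Exact sampling

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, TS satisfies*

$$\sum_{j\ne1}\Big(n_j(T)-(1+\epsilon)\kappa_j\log T\Big)_+\le B\qquad\text{for all }T\ge1, \tag{3}$$

*where $B=C_\star S(M+\log N)$ in the grid model and $B=S\exp(C_\star\sqrt{\log S})$ in the continuous model.*

The proof uses three lemmas. Put $w_s=1+|\xi_s|$.

**Lemma 1.** *Let $x>0$. Each statement below holds for all $t$ simultaneously, with probability at least $1-2e^{-x}$.*

*(a) Fix a set $A$ of users and $\zeta\in(0,1]$. Let $\chi_s\in\{0,1\}$ be determined by $\mathcal H_s$, and let $X_s$ be determined by $\mathcal H_s,i_s,\xi_s$, with $|X_s|\le C\chi_s\mathbf 1\{i_s\in A\}w_s$. Then*

$$\Big|\sum_{s\le t}\big(X_s-\mathbb E[X_s\mid\mathcal H_s]\big)\Big|\le C\zeta\,p(A)\sum_{s\le t}\chi_s+\frac x\zeta.$$

*(b) If $Y_s$ are adapted indicators with conditional means $y_s$, then*

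$$\tfrac12\sum_{s\le t}y_s-x\le\sum_{s\le t}Y_s\le2\sum_{s\le t}y_s+x.$$

*Proof.* The inequality $e^z\le1+z+z^2e^{|z|}$ gives

$$\mathbb E[e^{\pm\zeta X_s}\mid\mathcal H_s]\le\exp\big(\pm\zeta\,\mathbb E[X_s\mid\mathcal H_s]+C\zeta^2\chi_sp(A)\big).$$

The conditional means of $e^{Y_s}$ and $e^{-Y_s}$ are at most $e^{2y_s}$ and $e^{-y_s/2}$. Apply Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $e^x$ with probability at most $e^{-x}$. ∎

Set $\gamma=\epsilon\Delta/16$, and let $\eta>0$ be sufficiently small in terms of $d,b,\sigma,\epsilon,\Delta$. The constants $C$ will not depend on $\eta$. Given a set $E$ of users, call $u$ *aligned* with scale $c\in\mathcal C$ if $|u_i-cu_i^*|\le\eta$ for all $i\notin E$. In the grid model we require $u_i=cu_i^*$ for all $i\notin E$.

The next proof begins with a standard prior-mass argument [4]. It ends with an expansion argument in the spirit of expander decoding [5].

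**Lemma 2.** *There is a deterministic set $E$ with $p(E)\le\eta$ such that, with probability at least $1-\delta$, every draw $t\ge t_0$ of TS is aligned. Here $t_0=C_\star S\log S$ in the grid model and $t_0=S\exp(C_\star\sqrt{\log S})$ in the continuous model.*

*Proof.* Let $\tau>0$ be small. It is chosen at the end, and no constant $C$ depends on it. Fix $t\ge3$ with $t\ge\tau^{-16}S\log t$, and put $h=\tau t/S$, so that $\log t\le\tau^{15}h$. The events used below fail with total probability at most $Ct^{-2}$.

*Step 1: the average error is small.* Define

$$q_{ij}=\frac{(u_iv_j-u_i^*v_j^*)^2}{2\sigma^2},\qquad Q_t(u,v)=\sum_{i,j}p_in_jq_{ij}.$$

Expanding the squares writes $\ell_t+Q_t$ as a combination, with bounded coefficients, of five centered sums as in Lemma 1(a). In each of them $X_s$ equals $\alpha_{i_s}\beta_{j_s}$ or $\alpha_{i_s}\beta_{j_s}\xi_s$, with $\alpha\in[0,1]^N$ and $\beta\in[0,1]^M$. Such a sum is bilinear in $(\alpha,\beta)$, so its extremes occur among the $2^S$ pairs of 0–1 vectors. Lemma 1(a) with $\zeta=\tau^8$ and $x=S+2\log t$ therefore gives

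$$\sup_{u,v}|\ell_t+Q_t|\le C\tau^8t.$$

The box of radius $\tau^4$ around the truth has prior mass at least $(b\tau^4)^S\ge e^{-C\tau^8t}$, and $Q_t\le C\tau^8t$ on it. Hence $\int e^{\ell_t}d\pi\ge e^{-C\tau^8t}$. With a larger $C$, it follows that the draw satisfies $Q_t\le C\tau^8t$ except with probability $e^{-\tau^8t}\le t^{-2}$. Dividing by $u_i^*v_j$ and using Cauchy–Schwarz,

$$\sum_{i,j}p_i\frac{n_j}t\Big|\frac{u_i}{u_i^*}-\frac{v_j^*}{v_j}\Big|\le C\tau^4.$$

Choose a user $i$ minimizing the sum over $j$, and set $c=u_i/u_i^*\in\mathcal C$. Define the errors $e_i=|u_i-cu_i^*|$ for users and $e_j=|v_j-v_j^*/c|$ for items. The triangle inequality gives

$$\sum_ip_ie_i+\sum_j\frac{n_j}te_j\le C\tau^4. \tag{4}$$

*Step 2: the rating graph.* For each scale $c'$ put

$$I_{c'}=\{i:\operatorname{dist}(c'u_i^*,\mathcal U)>\tau\},\qquad J_{c'}=\{j:\operatorname{dist}(v_j^*/c',\mathcal V)>\tau\}.$$

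Let $E$ be the union of $\{i:p_i<\tau/N\}$ and all sets $I_{c'}$ with $p(I_{c'})\le\tau$. This set is deterministic and does not depend on $t$.

We have $p(E)\le C\tau$. In the grid model this holds because there are at most $d^{-2}$ scales. In the continuous model each $I_{c'}$ is the union of an upper and a lower level set of $u^*$, and the level sets of each kind are nested. By (4), the scale from Step 1 satisfies $I_c\subseteq E$ and $n(J_c)\le\tau t$. In the continuous model $J_c$ is empty.

View rating $s$ as an edge of weight $w_s$ between the vertices $i_s$ and $j_s$. The *regular* vertices are the users outside $E$ and the items $j\notin J_c$ with $n_j\ge h$. Set $\operatorname{vol}(i)=p_it$ and $\operatorname{vol}(j)=n_j$, extended additively to sets. Every regular vertex $k$ has $\operatorname{vol}(k)\ge h$ and the following properties.

1. It has at least $\operatorname{vol}(k)/2$ edges, of total weight at most $C\operatorname{vol}(k)$.
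2. Its edges to irregular vertices have total weight at most $C\tau\operatorname{vol}(k)$.
3. The sum over its edges of $\xi_sv^*_{j_s}$ (for a user) or $\xi_su^*_{i_s}$ (for an item) has absolute value at most $C\tau\operatorname{vol}(k)$.

These follow from Lemma 1(a) with $\zeta=\tau$ and $x=3\log t$, by a union bound over the vertices and, in the grid model, the scales. For property 2 at an item, take $A=E$. For property 2 at user $i$, take $A=\{i\}$, first with $\chi_s=\mathbf 1\{j_s\in J_{c'}\}$ and then with $\chi_s=\mathbf 1\{n_{j_s}(s-1)<h\}$. The second choice covers all ratings of items with $n_j<h$, and it has $\sum\chi_s\le2Mh\le2\tau t$.

Let $W(A,J)$ be the total edge weight between a user set $A$ and an item set $J$. Lemma 1(a) with $\zeta=1$ gives

$$W(A,J)\le Cp(A)n(J)+3(|A|+|J|)\log t\qquad\text{for all }A,J. \tag{5}$$

The union bound applies because $\sum_{A\ne\emptyset}t^{-3|A|}\le Ct^{-2}$, and likewise for $J$.

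*Step 3: each error is controlled by its neighbors.* For a user $i$, summing over its edges,

$$\hat u_i-cu_i^*=\frac1{a_i}\sum_s\Big[u_i^*v_{j_s}(v^*_{j_s}-cv_{j_s})+\xi_s\Big(v_{j_s}-\frac{v^*_{j_s}}c\Big)+\frac{\xi_sv^*_{j_s}}c\Big].$$

Similarly, for an item $j$,

$$\hat v_j-\frac{v_j^*}c=\frac1{a_j}\sum_s\Big[\frac{v_j^*}cu_{i_s}(cu^*_{i_s}-u_{i_s})+\xi_s(u_{i_s}-cu^*_{i_s})+c\,\xi_su^*_{i_s}\Big].$$

Apply (2) to all users outside $E$ and all items with $n_j\ge h$. These vertices are determined before the draw, and the failure probability is at most $S(b\tau)^{-1}e^{-\tau^2h/C}\le Ct^{-2}$. Since (2) holds for all $y$ at once, we may take $y=cu_i^*$ or $y=v_j^*/c$. By properties 1 and 3, every regular vertex satisfies

$$e_k\le C\tau+\frac C{\operatorname{vol}(k)}\sum_{\text{edges }s\text{ of }k}w_s\,e_{k'(s)},$$

where $k'(s)$ is the other endpoint of $s$.

For $y\ge\tau$, let $Z(y)$ be the set of regular vertices with error greater than $y$. Split the sum according to whether $k'(s)$ is irregular, lies in $Z(y)$, or neither. All errors are at most $C$, so properties 1 and 2 give a constant $C_0\ge1$ such that

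$$e_k\le C_0\Big(y+\frac{\text{weight from }k\text{ to }Z(y)}{\operatorname{vol}(k)}\Big). \tag{6}$$

*Step 4: large errors die out.* By (6), each $k\in Z(2C_0y)$ sends weight at least $\tau\operatorname{vol}(k)$ into $Z(y)$. Write $Z(y)=A\cup J$, with users $A$ and items $J$. By (4), $p(A)\le C\tau^3$. Also $n(J)\le\operatorname{vol}Z(y)$ and $|Z(y)|\le\operatorname{vol}Z(y)/h$. Thus (5) gives

$$\tau\operatorname{vol}Z(2C_0y)\le2W(A,J)\le C\tau^3\operatorname{vol}Z(y).$$

For small $\tau$ this implies

$$\operatorname{vol}Z(2C_0y)\le\tau\operatorname{vol}Z(y). \tag{7}$$

In the grid model the errors lie in a finite set that depends only on $d$. Take a constant $\tau$ so small that $2C_0\tau$ is below the least positive element of this set. Then $Z(\tau)=Z(2C_0\tau)$, which is empty by (7). So every regular vertex has error zero.

In the continuous model take $\tau=\exp(-R\sqrt{\log S})$ and $l=1+\lceil2\sqrt{\log S}/R\rceil$, with $R$ a large constant. Iterating (7),

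$$\operatorname{vol}Z\big((2C_0)^l\tau\big)\le2t\tau^l\le2\tau t/S^2<h.$$

This set is therefore empty. For large $R$, every regular vertex has error at most

$$(2C_0)^l\tau\le(2C_0)^2\exp\Big(-\big(R-2R^{-1}\log(2C_0)\big)\sqrt{\log S}\Big)\le\eta.$$

In both models we take $\tau$ small enough that $p(E)\le\eta$. The condition on $t$ then holds for all $t\ge t_0$, and $\sum_{t\ge t_0}Ct^{-2}\le\delta$. ∎

The last lemma converts alignment into a mistake bound for both algorithms. For TS put $t_1=0$. Let $H=S$ in the grid model and $H=\log M$ in the continuous model, and define

$$\Lambda(T)=\max\Big\{\log T,\ \frac{m_2}{m_1^2}\log\min(T,t_1+1)\Big\}.$$

**Lemma 3.** *Run TS in either model, or Algorithm 1 in the continuous model. Let $E$ be deterministic with $p(E)\le\eta$. Suppose that, with probability at least $1-\delta$, at most $t_0$ draws $t\ge t_1$ fail to be aligned. Then, with probability at least $1-5\delta$,*

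$$\sum_{j\ne1}\Big(n_j(T)-(1+\epsilon)\kappa_j\Lambda(T)\Big)_+\le3t_0+C_\star MH\qquad\text{for all }T\ge1.$$

*Proof. Step 1: the item conditionals.* For each item $j$, apply Lemma 1(a) with $\zeta=\eta$ to the sums, over its ratings, of

$$u^*_{i_s},\quad (u^*_{i_s})^2,\quad \xi_s,\quad \xi_su^*_{i_s},\quad w_s,\quad w_s\mathbf 1\{i_s\in E\}.$$

Use $x_1=\log(24/\delta)$ for item 1 and $x_j=\log(24M/\delta)$ for the others. With probability at least $1-\delta$, each sum is always within $C\eta n_j+x_j/\eta$ of $n_j$ times the mean of one term.

In the grid model we need one more event. For fixed $(u,v)$,

$$\mathbb E[e^{\eta(\ell_s-\ell_{s-1})}\mid\mathcal H_s]=\sum_ip_ie^{-\eta(1-\eta)q_{ij_s}}\le\exp\Big(-\eta(1-C\eta)\sum_ip_iq_{ij_s}\Big).$$

Apply Ville's inequality and a union bound over the $d^{-S}$ parameters. With probability at least $1-\delta$, at all times,

$$\ell_t\le C_\star S-(1-C\eta)Q_t\qquad\text{for all }(u,v). \tag{8}$$

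Call draw $t$ *good* if these inequalities hold at time $t$ and either $t<t_1$ or $u$ is aligned. With probability at least $1-3\delta$, all but $t_0$ draws are good. For $t<t_1$ set $c=1/m_1$ and $\lambda=m_1^2/(2\sigma^2)$. For $t\ge t_1$ let $c$ be the smallest scale with which $u$ is aligned, and set $\lambda=m_2/(2\sigma^2)$.

In a good draw, for every $j$ and every $z\in\mathcal V$,

$$\Big|f_j(z)+\lambda n_j\big((cz-v_j^*)^2-(v_j^*)^2\big)\Big|\le C\eta n_j+Cx_j/\eta.$$

For $t<t_1$ this follows directly from the six sums. For $t\ge t_1$, replacing $u_{i_s}$ by $cu^*_{i_s}$ changes $f_j(z)$ by at most $C\sum w_s(\eta+\mathbf 1\{i_s\in E\})$, and the six sums apply again.

Write $\Pr_u$ for probability given the history and $u$. For a measurable $F\subseteq\mathcal V$ and $z_0\in\mathcal V$, integrate $e^{f_j}$ over $F$ and over the $\eta$-neighborhood of $z_0$. This yields

$$\frac{\Pr_u(v_j\in F)}{\Pr_u(|v_j-z_0|\le\eta)}\le\exp\Big(L_j-\lambda n_j\Big[\inf_{z\in F}(cz-v_j^*)^2-(cz_0-v_j^*)^2-C\eta\Big]\Big), \tag{9}$$

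where $L_1=C_\star$ and $L_j=C_\star\log M$ for $j\ne1$. Note that $L_1$ depends on neither $N$ nor $M$, which is why we needed $E$ to be deterministic.

*Step 2: inaccurate item samples.* For $g\ge\gamma$, given the history,

$$\Pr\big(\text{draw }t\text{ is good},\ |cv_j-v_j^*|\ge g\big)\le\exp\big(C_\star H-(1-\epsilon/8)\lambda n_jg^2\big). \tag{10}$$

In the continuous model this is (9) with $z_0=v_j^*/c$. In the grid model the event implies $Q_t\ge n_j(m_2-\eta)g^2/(2\sigma^2)$. Then (10) follows from (8) and $\int e^{\ell_t}d\pi\ge b^S$.

Take $g=\Delta_j-\gamma$ for $j\ne1$, so that $(1-\epsilon/8)g^2\ge(1-\epsilon/4)\Delta_j^2$. Take $g=\gamma$ for $j=1$. Consider the following implications in good draws:

$$j\ne1,\ cv_j\ge v_1^*-\gamma\quad\Longrightarrow\quad n_j(t)\le(1+\epsilon)\kappa_j\Lambda(t+1)+C_\star H, \tag{11}$$

$$cv_1<v_1^*-\gamma\quad\Longrightarrow\quad n_1(t)\le C_\star\big(\log(t+1)+H\big). \tag{12}$$

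We have $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$ and $H\ge\log M$. For large enough $C_\star$, (10) therefore shows that each implication fails at draw $t$ with probability at most $\frac{\epsilon\delta}{3M}(t+1)^{-1-\epsilon/2}$. With probability at least $1-\delta$, none of them ever fails.

*Step 3: draws in which every item looks poor.* We adapt a comparison of Agrawal and Goyal [6], conditionally on $u$. Let $F=\{z\in\mathcal V:cz<v_1^*-\gamma\}$, and call a good draw *low* if all $v_j$ lie in $F$. If $F$ is nonempty, then

$$\Pr\nolimits_u(v_1\in F)\le C_\star\Pr\nolimits_u(v_1\ge\sup F).$$

In the continuous model, apply (9) to $F$ with $z_0=v_1^*/c$. The bracket is at least $\gamma^2-C\eta\ge0$, and the $\eta$-neighborhood of $z_0$ lies above $F$. In the grid model, take $z_0=\max F$ and apply (9) to $F\setminus\{z_0\}$. The bracket is at least $(cd)^2-C\eta\ge0$, and the neighborhood contains only $z_0$.

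If $v_1\ge\sup F$ and all other items lie in $F$, then item 1 is recommended with probability at least $1/M$. The items are independent given $u$, so

$$\Pr\nolimits_u(\text{low})\le C_\star M\Pr\nolimits_u(j_{t+1}=1).$$

Apply Lemma 1(b) to both kinds of event. With probability at least $1-\delta$, for every $t$, at most $C_\star M(n_1(t)+1)$ of the first $t$ draws are low.

*Step 4: counting.* Each mistake comes from a draw that is not good, from a low draw, or from a draw whose recommended item satisfies the premise of (11). Up to round $T$, item $j$ accounts for at most $(1+\epsilon)\kappa_j\Lambda(T)+C_\star H$ mistakes of the third kind.

Suppose draw $t$ is low. Then (12) bounds $n_1(t)$. Adding the recommendations of item 1 and the three kinds of mistake gives

$$t\le t_0+C_\star M\big(\log(t+1)+H\big).$$

Since $H\ge\log M$, this forces $t+1\le2t_0+C_\star MH$. The same quantity therefore bounds the total number of low draws, and the lemma follows. ∎

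*Proof of Theorem 1.* Combine Lemmas 2 and 3 with $\delta/5$ in place of $\delta$. Here $\Lambda(T)=\log T$ and $\log S\le M+\log N$. ∎

**Remarks:** On the grid, $m_2\ge d^2$ and $\Delta_j\ge d$, so $\kappa_j\le2\sigma^2/d^4$. Theorem 1 thus gives (1) at every horizon for full-support product priors and uniform tie-breaking, two choices that the theorem of [1] leaves unspecified. No lower bound on the arrival probabilities is needed. A mistake on item $j$ loses at most $\Delta_j\le1$ in mean rating, so (3) also bounds the cumulative loss by $(1+\epsilon)\sum_j\kappa_j\Delta_j\log T+B$. We have not optimized $C_\star$, and our proof allows it to be exponential in a polynomial of $1/d$, $1/\Delta$ and $1/\epsilon$.

### 4.2 Finitely many particles

**Theorem 2.** *Run Algorithm 1 with any particles, and let $\epsilon,\delta\in(0,1)$. Each statement below holds with probability at least $1-\delta$.*

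*(a) If $t_1=0$, then (3) holds with $B=C_\star(NM+S\log S)$.*

*(b) If $t_1=(NM)^2$, then (3) holds with $B=C_\star M\log S$. Moreover, for all $T\ge1$,*

$$\sum_{j\ne1}n_j(T)\le(1+\epsilon)\sum_{j\ne1}\frac{2\sigma^2}{m_1^2\Delta_j^2}\log T+C_\star M\log M. \tag{13}$$

*Proof.* Let $\tau$ be a sufficiently small constant multiple of $\eta$, and put $E=\{i:p_i<\tau/N\}$. Fix $t\ge\tau^{-4}N(M+\log t)$.

For each $i\notin E$ and each set $J$ of items, apply Lemma 1(a) to $\mathbf 1\{i_s=i,\,j_s\in J\}$ and to its product with $\xi_s$. Use $A=\{i\}$, $\zeta=\tau$ and $x=M+3\log t$. Except with probability $Ct^{-2}$, every deviation is at most $C\tau p_it$. By linearity, the same bound holds with $\mathbf 1\{j_s\in J\}$ replaced by $\beta_{j_s}$, simultaneously for all $\beta\in[0,1]^M$. Hence, whatever $\bar v\in[d,1]^M$ is supplied,

$$\Big|\sum_{s:\,i_s=i}r_s\bar v_{j_s}-p_iu_i^*\sum_jn_jv_j^*\bar v_j\Big|+\Big|\sum_{s:\,i_s=i}\bar v_{j_s}^2-p_i\sum_jn_j\bar v_j^2\Big|\le C\tau p_it.$$

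Taking the ratio of the two empirical sums gives $|\hat u_i-cu_i^*|\le C\tau$, where

$$c=\frac{\sum_jn_jv_j^*\bar v_j}{\sum_jn_j\bar v_j^2}\in[d,1/d]$$

is the same for all users. Since $cu_i^*\in\mathcal U$, inequality (2) gives $|u_i-cu_i^*|\le C\tau\le\eta$ for all $i\notin E$. The failure probability of this last step is at most $N(b\tau)^{-1}e^{-\tau^3t/(CN)}\le Ct^{-2}$.

Summing over $t$, with probability at least $1-\delta/5$ every draw $t\ge\max\{t_1,C_\star N(M+\log N)\}$ is aligned. Lemma 3 now gives (a).

For (b), note that $N(M+\log N)\le2(NM)^{3/2}$. We may therefore apply Lemma 3 with

$$t_0=\big(C_\star(NM)^{3/2}-(NM)^2\big)_+,$$

which is bounded by a constant independent of $N$ and $M$. The two claims follow from $\Lambda(T)\le\log T+C\log S$ and $\Lambda(T)\le(m_2/m_1^2)\log T$. ∎

**Remarks:** The particles need not approximate the posterior, and one particle is enough. Every instance of [1] has $m_1\Delta_j\ge d^2$, so (13) gives (1) for an efficient sampler with $B$ independent of $N$. The theorem concerns Algorithm 1, which redraws all factors. We make no claim about the move in [1], which redraws only the factors of the current user and item.

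## 5 Lower Bounds

We first show that the additive term for the grid cannot be improved in general.

**Theorem 3.** *Let $d=1/2$ and $\sigma>0$. There are full-support priors $\mu,\nu$ and constants $\beta>0$ and $M_0$ with the following property. For all $N\ge2$ and $M\ge M_0$, there are a grid instance and a horizon $T\in[\beta MS,MS]$ at which TS has made at least $T/2$ mistakes, with probability at least $1/2$.*

*Proof.* In this proof constants depend only on $\sigma$. Take $u^*=(1,\dots,1)$ and $v^*=(1,\frac12,\dots,\frac12)$. User 1 arrives with probability $1-\rho$, where $\rho$ is small. The remaining *rare* users share probability $\rho$ equally.

Put $\mu(1)=b_1\le1/2$, and let $\phi$ be the noise density. When a new rare user rates an item $j\ne1$, the log ratio of the predictive densities under $v_j=\frac12$ and $v_j=1$ is

$$\psi(\xi)=\log\frac{(1-b_1)\phi(\xi+\frac14)+b_1\phi(\xi)}{(1-b_1)\phi(\xi)+b_1\phi(\xi-\frac12)}.$$

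By dominated convergence, $\mathbb E\psi\to-1/(32\sigma^2)$ as $b_1\to0$. Fix $b_1>0$ with $\mathbb E\psi<0$.

Integrate out the factors of the rare users. For each of the $2^{M+1}$ values of $\theta=(u_1,v)$, let $D_t(\theta)$ be the log marginal likelihood ratio of $\theta$ to $\theta'=(\frac12,(1,\dots,1))$. Put $J=\{j:v_j=\frac12\}$. We use Lemma 1(a) with a small constant $\zeta$ and $x=2M$, at most three times for each $\theta$. For large $M_0$, all these applications succeed with probability at least $0.9$.

*Case $u_1=\frac12$.* For fixed rare factors, the two likelihoods differ only in rounds with $j_s\in J$. Thus $D_t\le\sum_{s\le t:\,j_s\in J}X_s$, where $X_s$ is the exact log ratio if $i_s=1$ and is $Cw_s$ otherwise. Each term has conditional mean at most $-(1-\rho)/(32\sigma^2)+C\rho\le-1/C$. Hence $D_t\le CM$ for all $t$.

*Case $u_1=1$.* Write $D_t=\sum_{s\le t}X_s$, where $X_s$ is the log ratio of the predictive densities. Both are Gaussian mixtures with means in $[0,1]$, so $|X_s|\le Cw_s$. There are three kinds of round.

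* If $j_s=1$, the conditional mean is at most $C$.
* If $j_s\notin J\cup\{1\}$, it is at most $-(1-\rho)/(8\sigma^2)+C\rho\le-1/C$.
* If $j_s\in J\setminus\{1\}$, then $X_s=0$ for user 1. The conditional mean is at most $\rho((1-f)\mathbb E\psi+Cf)$, where $f$ is the fraction of rare users already seen. This is at most $-\rho/C$ while $f\le f_0$, a small constant.

Apply Lemma 1(a) to each kind, taking $A$ to be the set of rare users for the third. We obtain a constant $C_1$, independent of $\rho$ and $\nu$, such that

$$D_t\le C_1(n_1+M)-\rho t/C_1\quad\text{while }f\le f_0,\qquad D_t\le C_1(n_1+M+\rho t)\quad\text{always}.$$

Set $\rho=6C_1^2/M$ and $T=\max\{M^2,\lfloor\beta_0M(N-1)\rfloor\}$, with $\beta_0$ a small constant. By Markov's inequality, with probability at least $0.9$ we have $f\le f_0$ during the first $\beta_0M(N-1)$ rounds. Use the first bound in those rounds and the second for $t\le M^2$. For a constant $C_2$ independent of $\nu$,

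$$t\le T\ \text{ and }\ n_1(t)\le6t/M+3\quad\Longrightarrow\quad\max_\theta D_t(\theta)\le C_2M. \tag{14}$$

Now put $\nu(\frac12)=b_2\le\frac12$. The prior mass of $\theta'$ is at least $2^{-M-1}$, and that of $\{|J|\ge M/2\}$ is at most $2^Mb_2^{M/2}$. Under the premise of (14), the posterior probability of $\{|J|\ge M/2\}$ is at most

$$2\big(4e^{C_2}\sqrt{b_2}\big)^M\le1/M$$

for a small constant $b_2$. When $|J|<M/2$, more than $M/2$ items tie for the largest value. So item 1 is recommended with probability at most $3/M$.

Lemma 1(b) with $x=3$, applied to the recommendations of item 1, holds with probability at least $0.9$. On the intersection of our three events, induction on $t$ gives $n_1(t)\le6t/M+3$ for all $t\le T$. For large $M_0$ this is at most $T/2$. ∎

**Remarks:** At this horizon the logarithmic term of (1) is $O(M\log S)=o(MS)$. For $\delta<1/2$, both (1) and (3) therefore require $B=\Omega(M(N+M))$. This matches Theorem 1 up to a constant whenever $M\ge\max\{M_0,\log N\}$. In the example, the prior favors a wrong scale at which the grid cannot separate the best item from the others. We do not know whether exact TS needs a nearly linear term in $N$ in the continuous model.

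The coefficient of $\log T$ is also exact for continuous priors.

**Proposition 4.** *In the continuous model, both TS and Algorithm 1 satisfy $n_j(T)/\log T\to\kappa_j$ almost surely, for every $j\ne1$.*

*Proof.* The upper bound follows from Lemma 3 and the alignment results above, on letting $\epsilon,\delta\to0$. For the lower bound, consider a good draw $t\ge t_1$. Apply (9) to item $j$ with $F=\mathcal V$ and $z_0=(v_1^*+2\gamma)/c\in\mathcal V$. This gives

$$\Pr\nolimits_u(cv_j>v_1^*+\gamma)\ge e^{-L_j-(1+\epsilon)n_j/\kappa_j}.$$

For each other item $j'$, apply (9) with $F=\{z\in\mathcal V:cz>v_1^*+\gamma\}$ and $z_0=v_{j'}^*/c$. This gives $\Pr_u(cv_{j'}\le v_1^*+\gamma)\ge(1+e^{L_{j'}})^{-1}$.

So $j$ is recommended with conditional probability at least $\beta e^{-(1+\epsilon)n_j/\kappa_j}$, for some $\beta>0$ independent of $t$. By Lemma 1(b), with probability at least $1-4\delta$, for all $T$,

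$$n_j(T)\ge\tfrac\beta2(T-t_0-t_1)\,e^{-(1+\epsilon)n_j(T)/\kappa_j}-\log(2/\delta).$$

Hence $\liminf n_j(T)/\log T\ge\kappa_j/(1+\epsilon)$. Let $\epsilon,\delta\to0$. ∎

## 6 Related Work

The closest results are those of Kawale et al. [1] and Gopalan et al. [2]. The theorem in [2] assumes finitely supported priors, and its authors suggest that its large additive constant is an artifact of the proof. For the present model we find that the constant is polynomial, but of order $M(N+M)$ in the worst case. Liu and Li [7] bound the regret of TS in terms of the prior mass of the true model. That mass is exponentially small here.

Katariya et al. [8] and Trinh et al. [9] study rank-one bandits in which the learner picks both the row and the column. The asymptotically optimal algorithm of [9] keeps independent posteriors for the entries, whereas we analyze the joint posterior of the factors. Our pooled start uses the observation, also exploited in [8], that averaging over rows preserves the order of the columns. Jain and Pal [10] and Jedra et al. [11] obtain gap-independent bounds for low-rank recommendation with phased estimation algorithms.

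Independence of $N$ is not new in itself, since an ordinary $M$-armed bandit algorithm can ignore the users. Our contribution concerns the factorized sampler, and we do not claim that $\kappa_j$ is optimal among all policies. Strong laws like Proposition 4 are known for unstructured TS [12] and for a variant of TS on unimodal bandits [13].

Among approximate samplers, Mazumdar et al. [14] prove logarithmic regret for Langevin methods under log-concavity assumptions, which the bilinear likelihood does not meet. Phan et al. [15] show that small inference errors can cause linear regret. Zhou et al. [16] study which static particles survive and propose a regeneration heuristic. Theorem 2 needs neither an accurate filter nor a mixing-time bound.

## 7 Conclusion

We have given finite-time mistake bounds for Thompson sampling in rank-one recommendation. They determine the additive term of [1] up to a logarithm, extend the guarantee to continuous factors with an exact leading coefficient, and hold for an efficient sampler with a single particle. The main step is entrywise control of the sampled user factors under adaptive data collection. Our proofs rely on the recommendation being independent of the arriving user, so they do not extend to higher rank.
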